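# The cost of penalty reduction in extended duality search

Claude

*Autonomous unpublished manuscript*

**Abstract** Extended duality gives each of the $m$ constraints of a nonlinear program its own penalty multiplier. This can close the duality gap with far less total penalty than a single multiplier needs. To keep the multipliers small during the search, Chen and Chen occasionally scale them down, a step that they support by experiment.

We determine how often this step is needed in the worst case. The searches we consider see the problem only through global minimizers of the penalty function, and are given an upper bound $B$ on the least exact total penalty. For fixed $R>1$, keeping the sum of the multipliers at most $RB$ takes $(1+o(1))\ln m/(R-1-\ln R)$ scale-downs. The lower bound holds on 0–1 linear programs, for randomized searches with unlimited minimizations, even when $B$ is tight. A multiplicative update with uniform scaling attains it.

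Both bounds follow from a criterion for whether a prescribed schedule of $k$ increasing runs can be followed. The criterion is sharp up to an additive $O(\ln(k\ln m))$. It also gives the optimal constant for scale-downs of limited depth, and applies to online fractional covering.

**Keywords** Extended duality · Exact penalty · Lower bounds · Multiplicative updates

## 1 Introduction

We consider the nonlinear program

$$\min_{z\in Z} f(z)\quad\text{subject to}\quad h(z)=0,\quad g(z)\le 0. \tag{1}$$

The compact set $Z$ may be discrete, continuous or mixed. The functions are continuous, and a feasible point exists. Let $f^*$ be the optimal value, $m\ge2$ the total number of constraints, and $v(z)=(|h(z)|,g^+(z))\in\mathbb R^m_+$ the vector of violations.

The extended duality of Chen and Chen [5] is built on the functions

$$L(z,\alpha)=f(z)+\alpha^Tv(z),\qquad q(\alpha)=\min_{z\in Z}L(z,\alpha),\qquad \alpha\ge0 .$$

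Always $q(\alpha)\le f^*$, and we call $\alpha$ *exact* if equality holds. The *total* of $\alpha$ is $|\alpha|=\sum_i\alpha_i$. We assume that an exact vector exists, as it does whenever $Z$ is finite, and write $\Lambda$ for the least total of an exact vector.

A central point of [5] is penalty reduction. If all multipliers must be equal, the total needed can be as large as $m\Lambda$. However, a vector with total near $\Lambda$ still has to be found. The search in [5] raises the multipliers of the constraints that the current minimizer violates. Because they can grow too large, it occasionally multiplies each by a factor between 0.7 and 0.95. No bound is given on the resulting total or on the number of these scale-downs.

In this paper, we show how far any search of this kind can be improved. The search learns about (1) only by minimizing $L$. It is given an upper bound on $\Lambda$, which we normalize to 1. Define

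$$\gamma(x)=x-1-\ln x\quad(x\ge1),\qquad \gamma(x)=0\quad(0\le x\le1).$$

Suppose the search is to consist of $k$ runs. During run $j$ no multiplier decreases, and the total stays in a prescribed interval $[a_j,b_j]$, where $a_1=0$, $b_j\ge1$ and $a_{j+1}\le b_j$. Put $W=\sum_j(\gamma(b_j)-\gamma(a_j))$.

- If $W\le\ln m-24\ln\lceil4k\ln m\rceil$, every such search fails with probability at least $1-1/m$ on some 0–1 linear program with $\Lambda=1$ (Theorem 3.1).
- If $W>\ln m$, one deterministic search of this form succeeds on every problem with $\Lambda\le1$ (Theorem 4.1).

In particular, fix $R>1$ and $0\le\theta<1$. If the total may not exceed $R$, and a scale-down may remove at most a fraction $1-\theta$ of it, the optimal number of scale-downs is

$$(1+o(1))\,\frac{\ln m}{\gamma(R)-\gamma(\theta R)}. \tag{2}$$

The optimal search only raises violated multipliers and scales all multipliers by a common factor. Thus randomization, memory of earlier minimizers and selective decreases cannot improve the leading constant. For a range of parameters, we also determine the order of the number of scale-downs when $\Lambda$ is known only within a factor $\kappa$.

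## 2 Related previous work

### 2.1 Multiple penalty multipliers

Dolgopolik [6] studies exactness and convergence for penalty functions with a vector parameter. Multiplicative increases of constraint weights, combined with smoothing, are used in heuristics for Boolean problems [10, 14]. These works do not give a worst-case trade-off between the size of the multipliers and the number of decreases.

### 2.2 Covering problems

Every point $z$ imposes the covering inequality $\alpha^Tv(z)\ge f^*-f(z)$ on exact vectors. A search that never decreases a multiplier is therefore close to online fractional covering, whose competitive ratio is $\Theta(\log m)$ [4]. Kesselheim et al. [11] obtain the bound $1+\ln m$ for unit costs and a known optimal value. This corresponds to $k=1$, where our results add nothing.

Bhattacharya et al. [3] allow decreases. Their algorithm stays within a factor $1+\epsilon$ of a feasible budget, with total movement $O(\epsilon^{-1}\log(m/\epsilon))$ times that budget. They measure the distance moved, and allow decreases at every step. Klein and Young [12] prove lower bounds proportional to $\epsilon^{-2}\log m$ on the number of oracle calls in packing and covering algorithms. In our model oracle calls are free, and only decreases are counted. To our knowledge, the trade-off (2) and the lower bound for general schedules are new, also for online covering.

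### 2.3 Sources of the techniques

The upper bound uses the standard relative-entropy analysis of multiplicative updates [1, 13]. Our main contribution is the matching lower bound.

The function $\gamma$ appears in the sharp inequality $\gamma(\mathbb E\max_tX_t)\le\mathbb E[X_n\ln X_n]$ of Harremoës [8], for nonnegative martingales started at 1. Our hard problems are modeled on martingales of Azéma–Yor type [2], which are extremal for such inequalities. Maximal inequalities are used for upper bounds on online covering in [11]. The use of large deviations to place a point in a random convex hull follows Dyer, Füredi and McDiarmid [7]. The proofs below do not depend on these results.

## 3 Theory of penalty schedules

In this section we define the model, construct a family of random programs, and prove the lower bound. Vectors are compared coordinatewise, and $[m]=\{1,\dots,m\}$.

### 3.1 Searches and schedules

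**Definition 3.1** (Search) A search is a possibly randomized procedure that knows $m$ and $Z$ and adaptively chooses *queries* $\alpha^1,\alpha^2,\ldots\ge0$. The answer to $\alpha^t$ is a global minimizer $z^t$ of $L(\cdot,\alpha^t)$, together with $f(z^t)$ and $v(z^t)$. For finite $Z$, ties are broken by any fixed order. The search *succeeds*, and stops, when $z^t$ is feasible. A step with $\alpha^{t+1}\not\ge\alpha^t$ is a *scale-down*.

On success, $f(z^t)=q(\alpha^t)\le f^*$. Hence $z^t$ is optimal and $\alpha^t$ is exact.

**Definition 3.2** (Schedule) A schedule is a list of intervals $[a_j,b_j]$, $1\le j\le k$, with $a_1=0$, $b_j\ge\max(a_j,1)$ and $0\le a_{j+1}\le b_j$. Its *capacity* is

$$W=\sum_{j=1}^k\big(\gamma(b_j)-\gamma(a_j)\big).$$

A sequence of vectors *follows* the schedule if it can be cut into $k$ consecutive, possibly empty, runs such that run $j$ is nondecreasing and has all its totals in $[a_j,b_j]$.

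The vector may change arbitrarily between runs. We write $\hat a_j=\max(a_j,1)$, so that $\gamma(\hat a_j)=\gamma(a_j)$.

### 3.2 Programs that reveal tests in order

**Definition 3.3** (Test) A test is a triple $(S,c,\nu)$ with $S\subseteq[m]$, $0\le c\le1$ and $\nu>0$. A vector $\alpha$ *meets* the test if

$$\sum_{i\in S}\min(\alpha_i,\nu)\ge c .$$

Given a tolerance $\eta\in(0,1)$, it *passes* the test if this sum is at least $c-\eta$, and *fails* otherwise.

The truncation at $\nu$ will prevent a search from gambling on a few multipliers.

**Lemma 3.1** *Given $\eta$ and tests $(S_r,c_r,\nu_r)$, $1\le r\le T$, there is a 0–1 linear program with $m$ inequality constraints, on a set $Z$ depending only on $m$ and $T$, with the following properties.*

(i) *If some vector meets all the tests, then $f^*=0$, and the exact vectors are those that meet all the tests.*

(ii) *If $\alpha$ fails test $r$, the answer to $\alpha$ is determined by $\alpha$ and tests $1,\dots,r$.*

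*Proof* Let $Z$ consist of the 0–1 vectors $(x_r,y_{ri})_{r\le T,\,i\le m}$ with $\sum_rx_r\le1$ and $y_{ri}\le x_r$. With $\omega_r=(\eta/2)^r$, set

$$f=\sum_r\omega_r\Big(\nu_r\sum_iy_{ri}-c_rx_r\Big),\qquad g_i=\sum_{r:\,i\in S_r}\omega_r(x_r-y_{ri}).$$

Each $g_i$ is nonnegative on $Z$. The origin is feasible and has $f=0$. Among the points with $x_r=1$, the minimum of $L(\cdot,\alpha)$ is

$$\omega_r\Big(\sum_{i\in S_r}\min(\alpha_i,\nu_r)-c_r\Big). \tag{3}$$

Hence $q(\alpha)=0$ if and only if $\alpha$ meets every test. Since $q(\alpha)\le f^*\le0$, this proves (i).

If $\alpha$ fails test $r$, then (3) is less than $-\omega_r\eta$. A point with $x_s=1$ for some $s>r$ has $L\ge-\omega_s\ge-\omega_r\eta/2$, so it is not a minimizer. At all other points, $f$ and $g$ depend only on tests $1,\dots,r$. □

**Definition 3.4** (Test search) A test search is a possibly randomized procedure that, after each query, is shown the first test the query fails and all earlier tests. It stops when a query passes every test.

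By Lemma 3.1(ii), a test search can reproduce the queries of any search up to and including the first query that passes every test.

### 3.3 The random tests

For the rest of Sect. 3, fix a schedule satisfying

$$W\le\ln m-24\ln D,\qquad\text{where } D=\lceil4k\ln m\rceil. \tag{4}$$

Since $W\ge0$ and $D\ge3$, we have $m\ge3^{24}$, and therefore $D>100$. Also $k\le D\le m$ and $e^{-D}\le m^{-4}$.

The conditions $a_1=0$ and $a_{j+1}\le b_j$ give $\gamma(b_j)\le W$. As $\gamma(x)\ge x/2-1$, it follows that $b_j\le2\ln m+2$. Set

$$\hat b_j=b_j+\frac1D,\qquad p_j=\frac{\hat b_j-\hat a_j}{\hat a_j(\hat b_j-1)},\qquad \mu_j=\hat b_j-(1-p_j)\hat a_j=p_j\hat a_j\hat b_j .$$

Then $0<\mu_j\le\hat b_j\le4\ln m$, and

$$D^{-3}\le p_j\le1,\qquad \sum_j\mu_j\le D,\qquad \sum_j\big(\gamma(\hat b_j)-\gamma(\hat a_j)\big)\le W+1. \tag{5}$$

We also fix

$$\delta=D^{-2},\qquad J=D^3,\qquad \eta=D^{-5},\qquad N=D^{16}.$$

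Let $\xi\in\mathbb R_+^k$ have independent coordinates. Coordinate $j$ is zero with probability $1-p_j$, and is otherwise exponential with mean 1. Each constraint will receive an independent copy of $\xi$, whose $j$th coordinate determines how long the constraint stays in the $j$th block of tests. The next two lemmas show that some mixture of constraints has average lifetime at least about $\mu_j$ in every block.

**Lemma 3.2** *For every $w\ge0$ with $\max_jw_j=1$,*

$$\Pr(w^T\xi>w^T\mu)\ge e^{-W}D^{-5}.$$

*Proof* Write $X=w^T\xi$, $\zeta=w^T\mu\le D$, and $\varphi(\lambda)=\mathbb Ee^{\lambda X}$ for $0\le\lambda<1$. We may assume $\Pr(X>\zeta)<1/2$. We first bound $\varphi$, then tilt the distribution so that $\zeta$ is a median, and finally bound the excess of $X$ over $\zeta$.

*Part (a)* Fix $j$ and omit it from the notation. Let $\psi=(\hat a/\hat b)e^{(1-1/\hat b)\xi}$. Direct integration gives

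$$\mathbb E\psi=\frac{\hat a}{\hat b}(1-p+p\hat b)=1,\qquad \mathbb E[\psi\xi]=p\hat a\hat b=\mu,$$

and so

$$\mathbb E[\psi\ln\psi]=\ln(\hat a/\hat b)+(1-1/\hat b)\mu=\gamma(\hat b)-\gamma(\hat a).$$

For $0\le s<1$, Jensen's inequality under the density $\psi$ yields

$$\mathbb Ee^{s\xi}=\mathbb E[\psi e^{s\xi-\ln\psi}]\ge\exp\big(s\mu-\gamma(\hat b)+\gamma(\hat a)\big).$$

Taking $s=\lambda w_j$, multiplying over $j$ and using (5), we get

$$\varphi(\lambda)e^{-\lambda\zeta}\ge e^{-W-1}. \tag{6}$$

*Part (b)* Let $Q_\lambda$ be the law with density $e^{\lambda X}/\varphi(\lambda)$ relative to the original law. Under $Q_\lambda$ the coordinates remain independent. Given that it is positive, $\xi_j$ is exponential with rate $1-\lambda w_j$.

Let $\lambda_1=1-1/(4D^3)$, and take $j$ with $w_j=1$. Since $p_j/(1-\lambda_1)\ge4$, we have $Q_{\lambda_1}(\xi_j>0)\ge4/5$. Thus

$$Q_{\lambda_1}(X>\zeta)\ge\tfrac45e^{-(1-\lambda_1)\zeta}\ge\tfrac45e^{-1/4}>\tfrac12 .$$

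By continuity, some $\lambda\in(0,\lambda_1)$ has $Q_\lambda(X>\zeta)=1/2$. Fix this $\lambda$ and write $Q=Q_\lambda$.

*Part (c)* Draw $\xi$ and $\xi'$ independently from $Q$. With probability $1/4$ we have $w^T\xi\le\zeta<w^T\xi'$. Replace the coordinates of $\xi$ by those of $\xi'$, one at a time. Every intermediate vector has law $Q$. If the weighted sum crosses $\zeta$ upward at step $j$, the vector after that step lies in the event

$$E_j=\{X-w_j\xi_j\le\zeta<X\}.$$

Hence $Q(E_j)\ge1/(4k)$ for some $j$, which necessarily has $w_j>0$.

Given the other coordinates, $E_j$ is either impossible or says that $\xi_j$ exceeds a nonnegative threshold. By the memoryless property, $(X-\zeta)/w_j$ is exponential with rate $1-\lambda w_j$ conditionally on $E_j$. Therefore

$$\mathbb E_Q[e^{-\lambda(X-\zeta)}\mid E_j]=1-\lambda w_j\ge\frac1{4D^3}.$$

Together with (6), this gives

$$\Pr(X>\zeta)=\varphi(\lambda)e^{-\lambda\zeta}\,\mathbb E_Q\big[e^{-\lambda(X-\zeta)}\mathbf 1_{X>\zeta}\big]\ge\frac{e^{-W-1}}{16kD^3}\ge e^{-W}D^{-5}.\qquad\square$$

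Now let $(\xi_{ij})$ be an $m\times k$ matrix whose rows are independent copies of $\xi$.

**Lemma 3.3** *With probability at least $1-m^{-4}$, there is $\alpha^*\in[0,1/N]^m$ with $|\alpha^*|=1$ and*

$$\sum_i\alpha_i^*\xi_{ij}\ge\mu_j-D^{-4}\qquad\text{for all } j. \tag{7}$$

*Proof* By (4), $m\ge e^WD^{24}$. We can therefore form $N$ disjoint groups of at least $2e^WD^7$ rows each.

Consider the vectors $w'\in\{0,\eta,2\eta,\dots,1\}^k$ with largest entry 1. There are at most $(D^5+1)^k\le e^{D^2}$ of them. By Lemma 3.2, a given group has no row $\xi$ with $w'^T\xi>w'^T\mu$ with probability at most $e^{-2D^2}$. So every group has such a row for every $w'$, except with probability at most $D^{16}e^{-D^2}\le m^{-4}$.

Assume this holds. Take any $w\ge0$ with largest entry 1, and round it down to a grid vector $w'$. Every group has a row with

$$w^T\xi\ge w'^T\xi>w'^T\mu\ge w^T\mu-\eta D\ge w^T(\mu-D^{-4}\mathbf 1).$$

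By the separating hyperplane theorem, some convex combination of the rows of each group dominates $\mu-D^{-4}\mathbf 1$. Let $\alpha^*$ be the average of the $N$ coefficient vectors. They have disjoint supports, so $\alpha_i^*\le1/N$. □

We can now define the tests. For $1\le j\le k$ and $0\le l\le J$, let

$$S_{j,l}=\{i:\xi_{ij}>l\delta\}.$$

Call the matrix *good* if the vector of Lemma 3.3 exists and all entries of the matrix are at most $D=J\delta$. It fails to be good with probability at most $m^{-4}+mke^{-D}\le m^{-4}+m^{-2}$.

For a good matrix, take the lexicographically first such $\alpha^*$, and let $c_{j,l}$ be $\sum_{i\in S_{j,l}}\alpha_i^*$ rounded down to a multiple of $\eta$. Otherwise, let $\alpha^*=\mathbf 1/m$ and $c_{j,l}=0$.

*Block $j$* consists of the tests $(S_{j,l},c_{j,l},1/N)$ for $l=0,\dots,J-1$, in that order. The full list consists of blocks $1,\dots,k$, followed by the test $([m],1,1/N)$.

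The vector $\alpha^*$ meets all the tests, and the last test forces a total of at least 1. So the program of Lemma 3.1 always has $f^*=0$ and $\Lambda=1$.

For a good matrix, $\delta\,\#\{l<J:i\in S_{j,l}\}\ge\xi_{ij}$. Since $\delta J\eta=D^{-4}$, (7) gives

$$\delta\sum_{l<J}(c_{j,l}-\eta)\ge\mu_j-3D^{-4}. \tag{8}$$

### 3.4 The lower bound

Consider a test search on this list. Let $t_j$ be the time of the first query that passes all tests in blocks $1,\dots,j$, and let $t_0=1$. Put $M_j=|\alpha^{t_j}|$. Let $\bar\alpha^j$ be the coordinatewise maximum of the queries $\alpha^t$ with $t_{j-1}\le t\le t_j$.

**Proposition 3.1** *For every test search, the following holds with probability at least $1-1/m$. For every $j$ such that $t_j$ is finite and all totals up to time $t_j$ are at most $D$,*

$$|\bar\alpha^j|>b_j-(a_j-M_{j-1})^+. \tag{9}$$

*Proof* The search must put penalty on $S_{j,l}$ before it sees $S_{j,l+1}$, so part of that penalty is left behind. We bound each such part and then add them up. Fix the random choices of the search, and write $\alpha[S]=\sum_{i\in S}\min(\alpha_i,1/N)$.

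*Part (a)* The thresholds $c_{j,l}$ depend on the whole matrix, and could disclose information about later sets. We therefore first fix an arbitrary table $c\in\{0,\eta,\dots,1\}^{kJ}$, and run the search with this table and the random sets.

Let $\beta^{j,l}$ be the first query that passes all tests up to and including $(j,l)$. Every earlier query fails one of these tests. Hence the existence and value of $\beta^{j,l}$ are determined by the sets in these tests. Conditionally on those sets, each element of $S_{j,l}$ belongs to $S_{j,l+1}$ independently with probability $e^{-\delta}$. Likewise, $\alpha^{t_{j-1}}$ is independent of $S_{j,0}$, which contains each index independently with probability $p_j$.

Hoeffding's inequality [9] states that a sum of independent variables with ranges $[0,d_i]$ deviates from its mean by at least $\eta$, in a specified direction, with probability at most $\exp(-2\eta^2/\sum_id_i^2)$. If $|\alpha|\le D$, then $\sum_i\min(\alpha_i,1/N)^2\le D/N$. Consider the inequalities

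$$\beta^{j,l}[S_{j,l}\setminus S_{j,l+1}]\ge(1-e^{-\delta})(c_{j,l}-\eta)-\eta, \tag{10}$$

$$\alpha^{t_{j-1}}[S_{j,0}]\le p_jM_{j-1}+\eta. \tag{11}$$

For each of them, the probability that the query involved exists, has total at most $D$, and violates the inequality is at most $\exp(-2\eta^2N/D)=e^{-2D^5}$.

There are at most $2D^4$ inequalities per table, and at most $(D^5+1)^{kJ}\le e^{D^5}$ tables. Except with probability $2D^4e^{-D^5}\le m^{-4}$, no such violation occurs for any table. In particular, none occurs for the table actually used. With probability at least $1-2m^{-4}-m^{-2}\ge1-1/m$, this holds and the matrix is good.

*Part (b)* Assume both events. The sets $S_{j,l}\setminus S_{j,l+1}$ are disjoint subsets of $S_{j,0}$, and $\bar\alpha^j\ge\beta^{j,l}$. We sum (10) over $l$ and use (8), together with $1-\delta/2\le(1-e^{-\delta})/\delta\le1$ and $\mu_j\le D$. This gives

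$$\bar\alpha^j[S_{j,0}]\ge\mu_j-\frac1{2D}-3D^{-4}-D^{-2}.$$

Truncation at $1/N$ is nondecreasing and 1-Lipschitz, and $\bar\alpha^j\ge\alpha^{t_{j-1}}$. With (11), we obtain

$$|\bar\alpha^j|-M_{j-1}\ge\bar\alpha^j[S_{j,0}]-\alpha^{t_{j-1}}[S_{j,0}]>\mu_j-p_jM_{j-1}-\frac1D .$$

By the definition of $\mu_j$, this says

$$|\bar\alpha^j|>b_j-(1-p_j)(\hat a_j-M_{j-1}).$$

If $a_j\le1$, then $p_j=1$. Otherwise $\hat a_j=a_j$. In both cases (9) follows. □

**Theorem 3.1** (Lower bound for schedules) *Suppose a schedule satisfies $W\le\ln m-24\ln\lceil4k\ln m\rceil$. There is a distribution over 0–1 linear programs with $m$ inequality constraints, $f^*=0$ and $\Lambda=1$, under which every search has probability at most $1/m$ of succeeding while following the schedule.*

*Proof* Use the programs constructed above. Suppose the event of Proposition 3.1 holds and the search succeeds while following the schedule. Its last query is exact and so passes every test. Thus all $t_j$ are finite. All totals are at most $\max_jb_j\le D$.

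Let $\rho_j$ be the index of the run containing query $t_j$. We claim that $\rho_j\ge j+1$. This is clear for $j=0$. If it holds for $j-1$ but not for $j$, then $\rho_{j-1}=\rho_j=j$. In that case $M_{j-1}\ge a_j$, and $\bar\alpha^j=\alpha^{t_j}$ has total at most $b_j$. This contradicts (9).

Hence $\rho_k\ge k+1$, although there are only $k$ runs. □

Some dependence on $k$ in the hypothesis is unavoidable. The schedule $[0,2],[2,2],\dots,[2,2]$ has capacity $\gamma(2)$. If it is long enough, a search can query every vector of total 2 whose entries are multiples of $1/m$. When $\Lambda\le1$, one of these exceeds an exact vector in every coordinate, and that query succeeds.

## 4 An optimal search and its applications

In this section we give a search that matches Theorem 3.1, and then use the two results to count scale-downs.

### 4.1 Multiplicative extended duality search

The procedure in Fig. 1 has the same outline as the search of [5]. Its increases are multiplicative, and the total determines when to scale down.

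> **procedure** Scheduled_Search(schedule, $\tau$)
> 1. $\alpha\leftarrow\mathbf 1/m$;
> 2. **for** $j=1,\dots,k$
> 3. &emsp; $\alpha\leftarrow\hat a_j\,\alpha/|\alpha|$;
> 4. &emsp; **while** $|\alpha|<b_j$
> 5. &emsp;&emsp; query $\alpha$ to obtain $z$; **if** $z$ is feasible **return** $z$;
> 6. &emsp;&emsp; $u\leftarrow v(z)/\|v(z)\|_\infty$; $\ \tau'\leftarrow\min\{\tau,(b_j-|\alpha|)/\alpha^Tu\}$;
> 7. &emsp;&emsp; $\alpha_i\leftarrow\alpha_i(1+\tau'u_i)$ for all $i$;

**Fig. 1** A search that follows a given schedule, with step size $0<\tau\le1$

**Theorem 4.1** (Upper bound for schedules) *Let $U=\sum_j(b_j-\hat a_j)$. The procedure follows the schedule and makes at most $k+2mU/\tau$ queries. If $W>\ln m$ and $\tau U/2<W-\ln m$, it succeeds on every problem with $\Lambda\le1$.*

*Proof* The procedure follows the schedule by construction. Every query except the last of its run leads to some multiplier being multiplied by $1+\tau$. The quantity $\sum_i\ln(\alpha_i/|\alpha|)$ starts at its maximum and is unchanged by Line 3. Hence the number $n$ of these full steps satisfies

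$$n\ln(1+\tau)\le m\sum_j\ln(b_j/\hat a_j)\le mU.$$

Since $\ln(1+\tau)\ge\tau/2$, the bound on the number of queries follows.

Now let $\Lambda\le1$. Increasing an exact vector keeps it exact, so there is an exact $\alpha^*$ with $|\alpha^*|=1$. In Line 5 we have $L(z,\alpha)\le f^*\le L(z,\alpha^*)$. If $z$ is infeasible, this gives

$$\alpha^{*T}u\ge\alpha^Tu. \tag{12}$$

Line 7 increases $|\alpha|$ by $\tau'\alpha^Tu$. By (12), it increases $\sum_i\alpha_i^*\ln\alpha_i$ by

$$\sum_i\alpha_i^*\ln(1+\tau'u_i)\ge(1-\tau/2)\,\tau'\alpha^{*T}u\ge(1-\tau/2)\,\tau'\alpha^Tu .$$

Consider $\Psi=\sum_i\alpha_i^*\ln(\alpha_i/|\alpha|)$, which is never positive. It starts at $-\ln m$ and is unchanged by Line 3. A completed run $j$ increases it by at least

$$(1-\tau/2)(b_j-\hat a_j)-\ln(b_j/\hat a_j)=\gamma(b_j)-\gamma(a_j)-\frac\tau2(b_j-\hat a_j).$$

If all runs were completed without success, we would have $\Psi\ge W-\ln m-\tau U/2>0$, a contradiction. □

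The proof uses only that Line 5 returns a point with $L(z,\alpha)\le f^*$. The minimization need not be carried further.

### 4.2 The number of scale-downs

Let $R>1$ and $0\le\theta<1$. Call a sequence of queries *$(R,\theta)$-bounded* if, for all $t$,

$$|\alpha^t|\le R\qquad\text{and}\qquad\sum_i(\alpha_i^t-\alpha_i^{t+1})^+\le(1-\theta)|\alpha^t| .$$

For $\theta=0$ the second condition is no restriction. Let $K(m,R,\theta)$ be the least $K$ for which some search has the following property. On every problem with $m$ constraints and $\Lambda\le1$, with probability at least $2/3$, it succeeds with an $(R,\theta)$-bounded sequence containing at most $K$ scale-downs.

**Theorem 4.2** (Optimal number of scale-downs) *Let $G=\gamma(R)-\gamma(\theta R)$ and $K=K(m,R,\theta)$. Then*

$$\ln m-\gamma(R)-24\ln\lceil4(K+1)\ln m\rceil<KG\le\ln m. \tag{13}$$

*The upper bound is achieved deterministically. In particular, $K=(1+o(1))\ln m/G$ as $m\to\infty$, provided $R=o(\ln m)$ and $G\ge m^{-o(1)}$.*

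*Proof* The schedule $[0,R],[\theta R,R],\dots,[\theta R,R]$ with $k$ intervals has capacity $\gamma(R)+(k-1)G\ge kG$.

For the upper bound, take $k=\lfloor\ln m/G\rfloor+1$ and apply Theorem 4.1. Every run that is reached contains a query, and Line 3 scales by a factor of at least $\theta$. So the sequence is $(R,\theta)$-bounded and has at most $k-1$ scale-downs.

If the lower bound is false, the schedule with $k=K+1$ satisfies (4). Suppose the event of Proposition 3.1 holds and the search succeeds with an $(R,\theta)$-bounded sequence. Let $n_j$ be the number of scale-downs up to time $t_j$, and let $d=(1-\theta)R$. Each scale-down removes at most $d$, so

$$M_j\ge|\bar\alpha^j|-(n_j-n_{j-1})d. \tag{14}$$

We prove by induction that

$$M_j>R-(n_j-j+1)d\qquad(1\le j\le k). \tag{15}$$

Since $M_j\le R$, (15) implies $n_j\ge j$.

For $j=1$, (9) gives $|\bar\alpha^1|>R$, and (14) gives (15). If (15) holds for $j$, then $(\theta R-M_j)^+\le(n_j-j)d$. By (9), $|\bar\alpha^{j+1}|>R-(n_j-j)d$, and (14) gives (15) for $j+1$.

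Thus $n_k\ge K+1$. On the random program, the search has the required behavior with probability at most $1/m<2/3$. This contradicts the definition of $K$.

Under the final hypotheses, the upper bound gives $K\le m^{o(1)}$. Both terms subtracted in (13) are then $o(\ln m)$. □

For fixed $R$ and $\theta$, one extra run allows a step size $\tau=\Theta(1/\ln m)$. The asymptotically optimal count is then reached with $O(m\ln^2m)$ queries.

**Example 4.1** Let $R=2$. With unrestricted scale-downs, $G=1-\ln2$, so about $3.26\ln m$ of them are necessary and sufficient for large $m$. Halving all multipliers is optimal to leading order.

The scale-downs in [5] remove at most 30% of the total. For $\theta=0.7$ we have $G=0.6+\ln0.7$, and about $4.11\ln m$ are needed, whatever rule raises the multipliers. For $\theta=0.95$ the count is about $20.5\ln m$.

**Example 4.2** Allow $k-1$ unrestricted scale-downs, and let $R_k$ be the infimum of those $R>1$ with $K(m,R,0)\le k-1$. Theorems 3.1 and 4.1, applied to $k$ copies of $[0,R]$, give

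$$\ln m-24\ln\lceil4k\ln m\rceil\le k\,\gamma(R_k)\le\ln m .$$

If $k=o(\ln m)$, then $R_k\sim(\ln m)/k$. If $k/\ln m\to\infty$ and $k=m^{o(1)}$, then $R_k-1\sim\sqrt{2(\ln m)/k}$.

### 4.3 Penalties of unknown size

We now ask the search to stay within a factor $R$ of the true value of $\Lambda$, which it knows only roughly.

**Theorem 4.3** *Let $m$ be sufficiently large, $2\le R\le(\ln m)/8$ and $2\le\kappa\le2^{\sqrt m}$. Consider searches that, on every problem with $1/\kappa\le\Lambda\le1$, always succeed and keep every total at most $R\Lambda$. The least worst-case expected number of scale-downs is $\Theta(\ln m\,\ln\kappa/R)$, with absolute implied constants.*

*Proof* For the upper bound, try the guesses $B=2^{r/2}/\kappa$ for $r=0,1,\dots$. For each guess, run the search of Theorem 4.2 with parameters $(R/\sqrt2,0)$, multiplying all queries by $B$. Each attempt terminates. The first guess with $B\ge\Lambda$ succeeds and satisfies $B\le\sqrt2\Lambda$. There are $O(\ln\kappa)$ attempts, and each costs at most $1+\ln m/\gamma(R/\sqrt2)=O(\ln m/R)$ scale-downs.

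For the lower bound, put $n=\lfloor\log_2\kappa\rfloor$, $m'=\lfloor\sqrt m\rfloor$ and $k=\lfloor\ln m/(8R)\rfloor$. The schedule of $k$ copies of $[0,2R]$ has capacity at most $(\ln m)/4$. For large $m$, it satisfies (4) with $m'$ in place of $m$.

Draw independent test lists for this schedule on $n$ disjoint groups of $m'$ constraints. In group $s$, multiply each $c$ and $\nu$ by $B_s=2^{s-1-n}\ge1/\kappa$. Concatenate the lists and apply Lemma 3.1 with tolerance $\eta/\kappa$. Let $P_s$ be the program obtained when every test after group $s$ is replaced by $(\emptyset,0,1)$. Its least exact total is $B_1+\dots+B_s$, which lies in $[1/\kappa,1]$ and is less than $2B_s$.

Say that a query *clears* group $s$ if its restriction to that group, divided by $B_s$, passes the original list of the group. Run the search on $P_n$. Let $e_s$ be the first time a query clears groups $1,\dots,s$, with $e_0=1$. By Lemma 3.1(ii), the queries up to time $e_s$ are the same as on $P_s$. Their totals are therefore at most $2RB_s$.

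Among these queries, keep those that clear groups $1,\dots,s-1$. Restrict them to group $s$ and divide by $B_s$. With the earlier groups fixed, Lemma 3.1(ii) shows that they are the queries of a test search for group $s$. By (9), with probability at least $1-1/m'$, this test search makes a scale-down in each of its $k$ blocks. The original search then makes at least $k$ scale-downs between times $e_{s-1}$ and $e_s$. Summing over $s$, the expected number is at least $nk(1-1/m')$. □

### 4.4 Application to online covering

In online fractional covering with unit costs, inequalities $u^T\alpha\ge c$ with $u\ge0$ arrive one at a time. Starting from zero, an algorithm maintains a vector $\alpha\in\mathbb R^m_+$ that satisfies all inequalities seen so far. Assume that the offline minimum of $|\alpha|$ is at most 1.

**Corollary 4.1** *If a schedule has $W>\ln m$, a deterministic online algorithm can follow it on every input. If it satisfies* (4), *then for every randomized online algorithm there is a fixed input on which the algorithm follows the schedule with probability at most $1/m$.*

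*Proof* For the first statement, use any violated inequality in place of $v(z)$ in Fig. 1. When none is violated, output $\alpha$ and wait for the next inequality. Inequality (12) still holds, so the proof of Theorem 4.1 shows that the schedule is never exhausted.

For the second statement, present the random tests in order. Meeting a test $(S,c,\nu)$ is equivalent to satisfying the covering inequalities

$$\sum_{i\in S\setminus F}\alpha_i\ge c-\nu\,\#F,\qquad F\subseteq S .$$

An online algorithm defines a test search: query its current vector, feed it the newly shown tests, and repeat. The queries form a subsequence of the algorithm's vectors, and one of them passes every test. The proof of Theorem 3.1 now applies. □

## 5 Conclusions

We have shown that the scale-down step of extended duality search is necessary for keeping the total penalty within a constant factor of its least exact value, and we have determined its worst-case cost. Given a bound on $\Lambda$, a schedule of $k$ runs can be followed when its capacity exceeds $\ln m$. It cannot be followed when the capacity falls short of $\ln m$ by $24\ln\lceil4k\ln m\rceil$ or more. Uniform scaling with multiplicative increases attains the optimal leading constant.

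The lower bound concerns searches that use only penalty minimizers and must reach an exactly feasible point. The hard programs have geometrically decreasing coefficients, so the bound does not address approximate feasibility at a fixed tolerance. The sharp trade-off for polynomially many runs, and the sharp constant when $\Lambda$ is unknown, remain open.
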